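\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\logdet}{logdet}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Wt}{W^{\#}}
\newcommand{\Ht}{H^{\#}}
\newcommand{\fro}{\mathrm{F}}

\begin{document}

\title{Identifiability and Model Order Selection for\\ Minimum-Volume NMF with an Overestimated Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
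Minimum-volume nonnegative matrix factorization (NMF) separates a mixture by penalizing $\logdet(W^TW+\delta I)$, where the dictionary $W$ has $K$ columns that sum to one. Leplat, Gillis and Ang proved that this criterion identifies $r$ sufficiently scattered sources when $K=r$ and $\delta=0$. They observed that, for $K>r$ and $\delta>0$, it also switches off the redundant components, and asked when this can be proved. We prove exact recovery for every $K\geq r$ and all small $\delta>0$ under the expanded sufficiently scattered condition with parameter $p^2\leq 1+c(r-2)$, where $c>0$ is an absolute constant. The optimal dictionary consists of the true spectra and of copies of one explicit spectrum, whose activations vanish unless the true spectra span the flat spectrum. The condition on $p$ is optimal up to the value of $c$, and the usual sufficiently scattered condition does not suffice for any $K>r\geq 3$. For separable activations, we give a criterion without unspecified constants that also covers large values of $\delta$.
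\end{abstract}

\begin{IEEEkeywords}
nonnegative matrix factorization, minimum volume, identifiability, overestimated rank, model order selection
\end{IEEEkeywords}

\section{Introduction}

In single-channel audio source separation, a recording is represented by its amplitude spectrogram $V\in\R_+^{F\times N}$, with $F$ frequency bins and $N$ time frames. Nonnegative matrix factorization (NMF) writes $V\approx WH$, where the $K$ columns of the dictionary $W$ are spectra and the $K$ rows of $H$ are their activations over time. The rank $K$ is chosen by the user, who often knows only an upper bound on the number of sources. When $K$ is too large, plain NMF tends to divide a source among several components. This paper determines when a volume penalty prevents this.

\subsection{Mixing assumptions}

We denote by $e$ the all-one vector, by $e_i$ the $i$th coordinate vector, by $e_S=\sum_{i\in S}e_i$ the indicator of a set $S$, and by $\Delta^r$ the unit simplex of $\R^r$. We write $J=ee^T$, and $\|\cdot\|$ is the Euclidean or the spectral norm. Throughout, the mixture has $r\geq2$ sources:
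\[
V=\Wt\Ht,\qquad \Wt\in\R_+^{F\times r},\quad \Ht\in\R_+^{r\times N},\quad e^T\Wt=e^T,\quad \rank(V)=r .
\]
We set $G=(\Wt)^T\Wt$, and $\sigma>0$ is the smallest singular value of $\Wt$. The following conditions measure how well the activations are spread.

\begin{definition}
Let $1\leq p\leq\sqrt{r-1}$. The matrix $\Ht$ satisfies the expanded sufficiently scattered condition ($p$-SSC)~\cite{saha,bgs} if
\[
\{x\in\R_+^r \mid e^Tx\geq p\|x\|\}\subseteq\cone(\Ht).
\]
It satisfies the sufficiently scattered condition (SSC)~\cite{huang} if this holds for $p=\sqrt{r-1}$ and if the only vectors $y$ with $y^T\Ht\geq0$ and $e^Ty=\|y\|$ are the nonnegative multiples of the $e_i$.
\end{definition}

The $p$-SSC is equivalent to a bound on the uniform pixel purity level of~\cite{lin}. The case $p=1$ is separability, in which every source plays alone in some frame. For $r\geq3$, the SSC holds if and only if the $p$-SSC holds for some $p<\sqrt{r-1}$; for $r=2$, the SSC is separability~\cite[Section~2.2]{bgs}.

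\subsection{Minimum-volume NMF and its known guarantees}

Leplat, Gillis and Ang~\cite{lga} introduced the model
\begin{equation}\label{eq:pen}
\min_{W\geq0,\;W^Te=e,\;H\geq0} D_\beta(V|WH)+\lambda\vol(W),\qquad \vol(W)=\logdet(W^TW+\delta I),
\end{equation}
where $D_\beta$ is the $\beta$-divergence. Its noiseless version is
\begin{equation}\label{eq:model}
\min_{W\in\R^{F\times K},\,H\in\R^{K\times N}}\vol(W)\quad\text{such that}\quad V=WH,\;\; W^Te=e,\;\; H\geq0 .
\end{equation}
Their main result~\cite[Theorem~1]{lga} is that, if $K=r$, $\delta=0$ and $\Ht$ satisfies the SSC, then $(\Wt,\Ht)$ is the only solution of~\eqref{eq:model} up to permutation. It adapts an argument of Fu, Huang and Sidiropoulos~\cite{fu18}, who normalize $H$ instead, as do~\cite{fu15,lin}. The SSC also yields identifiability when the volume of $H$ is maximized~\cite{tatli,maxvol}. Barbarino, Gillis and Saha~\cite{bgs} proved that minimizing $\det(W^TW)$, with $H$ normalized, is robust to noise under the $p$-SSC. All these results require $K=r$ and a determinant without $\delta$.

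The experiments of~\cite{lga} use $\delta>0$, and their most striking outcome concerns $K>r$: the redundant rows of $H$ vanish, and the matching columns of $W$ become flat. Proving this model order selection is listed as an open question in~\cite[Section~V]{lga}. Later papers report the same phenomenon~\cite{son,hegu}, but we know of no proof, even for separable activations. The order can also be selected with other penalties or priors, designed for this purpose~\cite{tan,son,hegu}. In particular, He and Gu~\cite{hegu} prove that a penalty counting the nonzero columns recovers the rank; that result does not identify the factors.

\subsection{Contribution and outline of the paper}

In Section~\ref{sec:model}, we remove both restrictions $K=r$ and $\delta=0$ from the theorem of~\cite{lga}. Theorem~\ref{th:main} shows that~\eqref{eq:model} recovers the sources and their number, however large $K$ is, under the $p$-SSC with $p$ of order $\sqrt r$. Theorem~\ref{th:ssc} shows that the SSC remains sufficient for $K=r$ and small $\delta>0$, and that for $K>r$ it must be strengthened. Theorem~\ref{th:sep} treats separable activations, and Corollary~\ref{cor:kl} treats~\eqref{eq:pen} with vanishing noise. In Section~\ref{sec:bounds}, we present the lower bounds on the volume behind these results. The central one, Lemma~\ref{lem:key}, is a sharp inequality for nonnegative representations of the vectors $e_S$. The longer proofs are in the Appendix.

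\section{Minimum-volume NMF with an overestimated rank}\label{sec:model}

In this section, we first compute where the penalty places the columns that are not needed to fit the data. We then state when the resulting dictionary is the global minimizer. From now on, $K\geq r$ and $\delta>0$.

\subsection{Geometry of the redundant columns}

Let
\begin{equation}\label{eq:star}
w_\delta=\frac{\Wt e+\delta e}{r+\delta F}\in\Delta^F,\qquad
W^\star=[\,\Wt,w_\delta,\dots,w_\delta\,]\in\R^{F\times K},\qquad
H^\star=\begin{bmatrix}\Ht\\0\end{bmatrix}\in\R^{K\times N}.
\end{equation}
The vector $w_\delta$ lies between the average of the true spectra and the flat spectrum $e/F$. It is nearly flat when $\delta F\gg r$, as in the experiments of~\cite{lga}.

\begin{lemma}\label{lem:complete}
Let $W=[\Wt,W_2]\in\R^{F\times K}$ satisfy $W^Te=e$. Then
\[
\vol(W)\geq\vol(W^\star)=\log\Big(\delta^{K-r}\det(G+\delta I)\,\frac{K+\delta F}{r+\delta F}\Big),
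\]
with equality only if $W=W^\star$.
\end{lemma}
\begin{proof}
Let $M=\Wt(\Wt)^T+\delta I$, so that $e^TMe=r+\delta F$ and $w_\delta=Me/(e^TMe)$. We have
\[
\det(W^TW+\delta I)=\delta^{K-F}\det(M+W_2W_2^T)=\delta^{K-r}\det(G+\delta I)\det(I+W_2^TM^{-1}W_2).
\]
The last factor is at least $1+\tr(W_2^TM^{-1}W_2)$, with equality if $\rank(W_2)\leq1$. By the Cauchy--Schwarz inequality, $e^Tw=1$ implies $w^TM^{-1}w\geq1/(e^TMe)$, with equality exactly for $w=w_\delta$.
\end{proof}

The difficulty is to show that an optimal dictionary contains $\Wt$ at all. With $K>r$ columns, $\conv(W)$ need not be a simplex. It can cut off the corners of $\conv(\Wt)$ that hold no data, and it can leave the column space $\col(V)$. Moreover, $H$ need not be a linear image of $\Ht$, which is the starting point of the proofs in~\cite{fu18,lga}.

\subsection{Identifiability and model order selection}

We call~\eqref{eq:model} \emph{exact} if $(W^\star,H^\star)$ is optimal and every optimal $W$ equals $W^\star$ up to a permutation of the columns. Since $W^\star\geq0$, exactness persists if the constraint $W\geq0$ is added.

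\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ with the following property. Assume that
\begin{itemize}
\item[(a)] $\Ht$ satisfies the $p$-SSC with $p^2\leq1+c(r-2)$, or that
\item[(b)] for some integer $1\leq k\leq cr$, $\cone(\Ht)$ contains $e_S$ for all sets $S$ of $k$ sources.
\end{itemize}
Let $0<\delta\leq c\,r^{-15}\min(\sigma^2,1/F)$. Then~\eqref{eq:model} is exact for every $K\geq r$. If $K=r$ or $e\notin\col(\Wt)$, then $(W^\star,H^\star)$ is its only optimal solution up to permutation; in particular, exactly $K-r$ rows of $H$ are zero.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Thus a small positive $\delta$ causes no bias, and its admissible range does not depend on $K$ or $N$. Condition~(b) is far from separability when $r$ is large: it can hold although a fixed fraction of the sources is active in every frame. The assumption $e\notin\col(\Wt)$ holds for almost every $\Wt$ when $F>r$. Without it, $w_\delta$ is a combination of the true spectra and may carry part of the activations.

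The SSC corresponds to $p^2<1+(r-2)$ for $r\geq3$, so it differs from~(a) only by the factor $c$. The next result shows that such a factor cannot be avoided.

\begin{theorem}\label{th:ssc}
(i) If $K=r$ and $\Ht$ satisfies the SSC, then~\eqref{eq:model} is exact for all sufficiently small $\delta>0$.

(ii) Let $K>r\geq3$. There is a matrix $\Ht$ satisfying the SSC such that, for every $\Wt$ and all sufficiently small $\delta>0$, no optimal dictionary contains all the columns of $\Wt$. If $\Wt e=(r/F)e$, this holds for every $\delta>0$.

(iii) If $K\geq2r-2$, the matrix $\Ht$ in (ii) can be chosen to satisfy the $p$-SSC for any given $p$ with
\[
1+\frac{2r-1}{3r-2}\,(r-2)<p^2<r-1 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ssc}.
\end{proof}

In particular, the constant in Theorem~\ref{th:main}(a) cannot exceed $2/3$. Some restriction on $\delta$ is needed as well. Let $K=r=2$, $\Ht=I$, and let $\Wt$ have columns $(2/3,1/3)$ and $(1,0)$. Replacing the first column by $(1/2,1/2)$ preserves feasibility and decreases $\|W\|_\fro$. For large $\delta$, it therefore decreases $\vol(W)=K\log\delta+\|W\|_\fro^2/\delta+O(\delta^{-2})$. For separable activations, a much wider range of $\delta$ than in Theorem~\ref{th:main} can nevertheless be certified.

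\begin{theorem}\label{th:sep}
Assume that $\Ht$ is separable and that all off-diagonal entries of $G(G+\delta I)^{-1}$ are smaller than $1/(r+\delta F)$. Then the conclusions of Theorem~\ref{th:main} hold. The assumption on $G$ is satisfied
\begin{itemize}
\item whenever $\delta(r+\delta F)\leq\sigma^2$,
\item for all sufficiently large $\delta$ if $G_{il}<1/F$ for all $i\neq l$, and
\item for every $\delta>0$ if the columns of $\Wt$ have disjoint supports.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Without noise, $r$ could of course be read off as $\rank(V)$. The interest of these results is that they describe the penalty itself, and so pass to perturbed data, which may have full rank. We state this for the Kullback--Leibler divergence $D_1$, the sum over all entries of $d_1(x|y)=x\log(x/y)-x+y$.

\begin{corollary}\label{cor:kl}
Assume the hypotheses of Theorem~\ref{th:main} or~\ref{th:sep}, and $e\notin\col(\Wt)$. Let $V_t\geq0$ and $\lambda_t>0$ satisfy $\lambda_t\to0$ and $D_1(V_t|V)/\lambda_t\to0$. Let $(W_t,H_t)$ solve~\eqref{eq:pen} with $\beta=1$, data $V_t$ and weight $\lambda_t$. Then $(W_t,H_t)\to(W^\star,H^\star)$ up to permutations.
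\end{corollary}
\begin{proof}
Optimality gives $D_1(V_t|W_tH_t)+\lambda_t\vol(W_t)\leq D_1(V_t|V)+\lambda_t\vol(W^\star)$. Since $\vol\geq K\log\delta$, we get $D_1(V_t|W_tH_t)\to0$, and also $\limsup\vol(W_t)\leq\vol(W^\star)$. The inequality $d_1(x|y)\geq(\sqrt x-\sqrt y)^2$ yields $V_t\to V$ and $W_tH_t\to V$. The sequence $(W_t,H_t)$ is bounded because $e^TH_t=e^TW_tH_t$, and all its limit points are optimal for~\eqref{eq:model}.
\end{proof}

\section{Lower bounds for the volume}\label{sec:bounds}

We show in three stages that a feasible dictionary with $\vol(W)\leq\vol(W^\star)$ contains $\Wt$. Section~\ref{sec:reduce} turns this assumption into a bound on a determinant that does not involve $\delta$. Section~\ref{sec:key} deduces approximate recovery, and Section~\ref{sec:local} makes it exact.

In $\R^n$, we write $\cE=e^\perp$, $\cE_i=\{x\in\cE\mid x_i=0\}$ and $\Pi=I-J/n$. A \emph{selection matrix} is a matrix whose columns are distinct coordinate vectors. We write $M|_{\mathcal F}$ for the restriction of the quadratic form $M$ to a subspace $\mathcal F$. If $M$ is positive definite and $\|f\|=1$, Cramer's rule gives
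\begin{equation}\label{eq:cramer}
\det(M|_{f^\perp})=\det(M)\,f^TM^{-1}f .
\end{equation}

Let $(W,H)$ be feasible for~\eqref{eq:model}. Since $\col(\Wt)=\col(V)\subseteq\col(W)$, the matrix $A_0=W^\dagger\Wt$ satisfies $WA_0=\Wt$, and its columns are orthogonal to $\ker W$. We set $X=A_0\Pi$. For every $x\in\cone(\Ht)$, feasibility allows us to choose $h(x)\in\R_+^K$ with $Wh(x)=\Wt x$. Then
\begin{equation}\label{eq:h}
e^Th(x)=e^Tx,\qquad h(x)-A_0x\in\ker W .
\end{equation}

\subsection{A convex lower bound}\label{sec:reduce}

For a positive definite $C\in\R^{r\times r}$, define
\[
\Psi(C)=\logdet\Big(C+\frac G\delta\Big)-\logdet\Big(C+\frac{J}{\delta F}\Big),\qquad
\Gamma=-\nabla\Psi(I)=I-\frac{J}{r+\delta F}-\delta(G+\delta I)^{-1}.
\]
From $I\succeq ee^T/F$ in $\R^F$ we get $G\succeq J/F$. Hence $\Gamma=(I+J/(\delta F))^{-1}-(I+G/\delta)^{-1}$ satisfies $0\preceq\Gamma\preceq I$.

\begin{lemma}\label{lem:convex}
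If $W^Te=e$, $WA=\Wt$ and $C=A^TA$, then
\[
\vol(W)-\vol(W^\star)\geq\Psi(C)-\Psi(I)\geq\tr\big(\Gamma(I-C)\big).
\]
\end{lemma}
\begin{proof}
The matrix $A$ has rank $r$ and $AC^{-1}A^T\preceq I$, so $WW^T\succeq\Wt C^{-1}(\Wt)^T$. By~\eqref{eq:cramer} applied to $M^{-1}$, the function $M\mapsto\det(M)/(e^TMe)$ is nondecreasing on positive definite matrices. Therefore
\[
\frac{\det(WW^T+\delta I)}{K+\delta F}\geq\frac{\delta^{F-r}\det(G+\delta C)}{\det(C)\,(e^TC^{-1}e+\delta F)}=\frac{\delta^{F-1}}{F}\exp\Psi(C).
\]
By Lemma~\ref{lem:complete}, equality holds for $W=W^\star$ and $C=I$. This proves the first inequality. The second one holds because $\Psi$ is convex. Indeed, let $P_1=(C+G/\delta)^{-1}\preceq P_2=(C+J/(\delta F))^{-1}$. The second derivative of $\Psi$ in a symmetric direction $B$ is $\tr(P_2BP_2B)-\tr(P_1BP_1B)\geq0$.
\end{proof}

\begin{lemma}\label{lem:det}
If $(W,H)$ is feasible and $\vol(W)\leq\vol(W^\star)$, then $\logdet(X^TX|_\cE)\geq-\zeta$, where $\zeta=\delta(F+r/\sigma^2)$.
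\end{lemma}
\begin{proof}
Let $C=A_0^TA_0$ and $d=\det(X^TX|_\cE)=\det(C|_\cE)=\det(C)\,e^TC^{-1}e/r$. Take $x\in\cone(\Ht)\cap\Delta^r$. By~\eqref{eq:h}, $x^TCx\leq\|h(x)\|^2\leq1$. The Cauchy--Schwarz inequality then gives $e^TC^{-1}e\geq1$, that is, $\det(C)\leq rd$. Since $\Psi(C)\leq\Psi(I)$ by Lemma~\ref{lem:convex},
\[
\exp\Big(-\frac{r\delta}{\sigma^2}\Big)\leq\frac{\det(G+\delta C)}{\det(G+\delta I)}
\leq\frac{\det(C+J/(\delta F))}{\det(I+J/(\delta F))}=\frac{\delta F\det(C)+rd}{\delta F+r}\leq(1+\delta F)\,d .\qedhere
\]
\end{proof}

\subsection{A sharp inequality for nonnegative representations}\label{sec:key}

By~\eqref{eq:h}, the map $h$ is nonnegative, and it is linear modulo a subspace. We isolate these two properties.

\begin{definition}
An $(n,k)$-system consists of a subspace $\cN\subseteq\R^m$, a matrix $X\in\R^{m\times n}$ with $Xe=0$ and columns in $\cN^\perp$, and vectors $h(S)\in\R^m_+$ indexed by the $k$-element subsets of $\{1,\dots,n\}$, such that
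\[
h(S)-h(S')-X(e_S-e_{S'})\in\cN\qquad\text{for all }S,S'.
\]
The dimension $m$ is arbitrary. The mass $\mu$ of the system is the average of $e^Th(S)/k$ over all $S$.
\end{definition}

Let $t_1,\dots,t_{n-1}$ be the singular values of $X$ as a map on $\cE$, and define
\[
\Lambda(X)=\sum_{l=1}^{n-1}\psi(t_l),\qquad\psi(t)=\frac59\log\frac{1+9t^2}{10}.
\]
The weighted arithmetic-geometric mean inequality gives $\psi(t)\geq\log t$, so that $\Lambda(X)\geq\frac12\logdet(X^TX|_\cE)$. Unlike the log-determinant, $\Lambda$ is smooth at singular matrices, which is what our induction requires.

\begin{lemma}\label{lem:key}
There are absolute constants $c_0,c_1\in(0,1/3)$ such that every $(n,k)$-system with $1\leq k\leq c_0n$ satisfies
\[
\eta:=(n-1)(\mu-1)-\Lambda(X)\geq0 .
\]
If moreover $k\eta\leq c_1$, then $\|X-Q\Pi\|_\fro^2\leq k\eta/c_1$ for some selection matrix $Q\in\R^{m\times n}$.
\end{lemma}
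\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

Equality holds for $h(S)=e_S$, $\cN=\{0\}$ and $X=\Pi$. The proof fixes one element $i$ of $S$ and rescales the coordinates of $\R^m$ by weights that depend on $i$. This gains a fixed multiple of the deviation of $X$ from the equality case, and loses only $O(k/n)$ times that deviation. The idea of following a log-determinant while the constraints are rescaled by their slacks comes from Vaidya's volumetric barrier~\cite{vaidya}. Related extremal problems for tight frames and projections of regular polytopes are studied in~\cite{filliman,ball,ivanov}; we do not use their results.

\subsection{From approximate to exact recovery}\label{sec:local}

Let $q_i=(e-e_i)/(r-1)$ be the center of the $i$th facet of $\Delta^r$. We consider the condition
\begin{equation}\label{eq:disc}
q_i+v\in\cone(\Ht)\qquad\text{for all $i$ and all $v\in\cE_i$ with $\|v\|\leq\rho$},
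\end{equation}
where $0<\rho\leq1/r$. These vectors lie in $\Delta^r$ and have squared norm at most $1/(r-1)+\rho^2$. Hence the $p$-SSC implies~\eqref{eq:disc} as soon as $\rho^2\leq1/p^2-1/(r-1)$. For $r=2$, we have $\cE_i=\{0\}$ and~\eqref{eq:disc} is separability.

\begin{lemma}\label{lem:local}
Assume~\eqref{eq:disc}, let $L=10r^{3/2}/\rho$, and let $\delta\leq\sigma^2/(4L)$. Let $(W,H)$ be feasible with $\vol(W)\leq\vol(W^\star)$. If a selection matrix $Q$ satisfies $\|X-Q\Pi\|_\fro\leq1/(12r^{3/2}L^2)$, then $WQ=\Wt$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\section{Conclusion and Perspectives}

We have proved that the penalty $\logdet(W^TW+\delta I)$, with the normalization $W^Te=e$, identifies the sources and their number from any upper bound $K$. This requires more scattering than identifiability at the true rank, but only by a constant factor in $p$. The constant $c$ produced by our proof is very small, and we have optimized neither $c$ nor the exponent $15$. For a small number of sources, Theorem~\ref{th:sep} is the more informative result. The following questions remain open:
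\begin{itemize}
\item What is the best constant in Theorem~\ref{th:main}(a)? It lies in $(0,2/3]$.
\item Which values of $\delta$ are admissible without separability? In particular, when is the value $\delta=1$ used in~\cite{lga} admissible?
\item Our results concern global minimizers. When do the multiplicative updates of~\cite{lga} reach them?
\end{itemize}

\appendix

\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:sep}}\label{app:main}

Let $(W,H)$ be feasible with $\vol(W)\leq\vol(W^\star)$. For both theorems, it suffices to find a selection matrix $Q$ with $WQ=\Wt$. Indeed, Lemma~\ref{lem:complete} then gives $W=W^\star$ up to permutation, so~\eqref{eq:model} is exact. Splitting the rows of $H$ accordingly into $H_1$ and $H_2$, we obtain $\Wt(\Ht-H_1)=w_\delta e^TH_2$. If $e\notin\col(\Wt)$, then $w_\delta\notin\col(\Wt)$, so $e^TH_2=0$. Hence $H_2=0$ and $H_1=\Ht$. If $K=r$, then $H=\Ht$ directly.

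\begin{proof}[Proof of Theorem~\ref{th:main}]
We apply Lemma~\ref{lem:local} with $\rho=1/r$, that is, $L=10r^{5/2}$. Its condition on $\delta$ holds for small $c$. It remains to check~\eqref{eq:disc} and to find $Q$ with
\begin{equation}\label{eq:goal}
\|X-Q\Pi\|_\fro\leq r^{-13/2}/1200 .
\end{equation}
Let $r_0=4/c_0$ and $c\leq c_0/2$. In Lemma~\ref{lem:det}, we have $\zeta\leq2cr^{-14}$.

\emph{Case 1: (b) holds, or (a) holds and $r\geq r_0$.} Under (a), let $k=\lceil p^2\rceil\leq2+cr$. In both situations, $k\leq c_0r$ and $\cone(\Ht)$ contains all $e_S$ with $|S|=k$. The convex hull of the vectors $e_S/k$ is $\{x\in\Delta^r\mid x\leq e/k\}$. This gives~\eqref{eq:disc}, because the entries of $q_i+v$ are at most $3/r\leq1/k$.

By~\eqref{eq:h}, the vectors $h(e_S)$, the subspace $\ker W$ and the matrix $X$ form an $(r,k)$-system of mass one. Lemma~\ref{lem:det} gives $\eta=-\Lambda(X)\leq\zeta/2$, hence $k\eta\leq cr^{-13}$. For $c\leq c_1/1200^2$, Lemma~\ref{lem:key} yields~\eqref{eq:goal}.

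\emph{Case 2: (a) holds and $r<r_0$.} We have $p^2\leq r/2$. For $r\geq3$ this gives $1/p^2-1/(r-1)\geq1/r^2$, and for $r=2$ it gives separability. So~\eqref{eq:disc} holds.

Let $t=2(p^2-1)\leq2cr_0$, which is at most $1/2$ for small $c$. The vectors $(1-t)e_i+te/r\in\Delta^r$ have squared norm at most $1-t/2\leq1/p^2$, so they belong to $\cone(\Ht)$. Let $a_i\in\Delta^K$ be their images under $h$, and let $A=[a_1,\dots,a_r]$. By~\eqref{eq:h}, $(1-t)X$ is the orthogonal projection of $A\Pi$ onto $(\ker W)^\perp$. Put $\nu=\zeta-2(r-1)\log(1-t)$. Lemma~\ref{lem:det} and the inequality $s\geq1+\log s$ give
\[
r-1-\nu\leq\|(1-t)X\|_\fro^2\leq\|A\Pi\|_\fro^2=r-1-\frac{r-1}r\sum_i(1-\|a_i\|^2)-\frac1r\sum_{i\neq l}a_i^Ta_l .
\]
Hence $\|A\Pi-(1-t)X\|_\fro^2\leq\nu$, $\sum_i(1-\|a_i\|^2)\leq2\nu$, and $a_i^Ta_l\leq r\nu$ for $i\neq l$. The largest entry of $a\in\Delta^K$ is at least $\|a\|^2$, so $a$ is within squared distance $1-\|a\|^2$ of a coordinate vector. For small $\nu$, the coordinate vectors obtained from $a_1,\dots,a_r$ are distinct, since $a_i^Ta_l\leq r\nu$. They form a selection matrix $Q$ with $\|(1-t)X-Q\Pi\|_\fro\leq3\sqrt\nu$. As $r<r_0$, both $t$ and $\nu$ are at most an absolute constant times $c$. So~\eqref{eq:goal} holds for a small absolute $c$.
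\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sep}]
Since $\Gamma=G(G+\delta I)^{-1}-J/(r+\delta F)$, the assumption means that $\Gamma_{il}<0$ for $i\neq l$. As $\Gamma\succeq0$, we also have $\Gamma_{ii}>0$. Let $A$ have columns $a_i=h(e_i)\in\Delta^K$, so that $WA=\Wt$. Lemma~\ref{lem:convex} gives
\[
0\geq\sum_i\Gamma_{ii}(1-\|a_i\|^2)+\sum_{i\neq l}(-\Gamma_{il})\,a_i^Ta_l .
\]
Every term is nonnegative, hence zero, and $A$ is a selection matrix. The three special cases follow, respectively, from $\|I-G(G+\delta I)^{-1}\|<\delta/\sigma^2$, from $\delta\Gamma\to G-J/F$ as $\delta\to\infty$, and from $G$ being diagonal.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ssc}}\label{app:ssc}

(i) The SSC implies~\eqref{eq:disc} for some $\rho>0$. Let $\mathcal A=\{A\in\R^{r\times r}\mid e^TA=e^T,\ A\Ht\geq0\}$. The dual of the cone $\{e^Tx\geq\sqrt{r-1}\|x\|\}$ is $\{e^Ty\geq\|y\|\}$, so the norms of the rows of $A\in\mathcal A$ sum to at most $r$. Thus $\mathcal A$ is compact. By~\cite[Theorem~1]{lga}, applied to the pairs $(\Wt A^{-1},A\Ht)$, we have $|\det A|\leq1$ on $\mathcal A$, with equality only for permutation matrices.

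Let $(W,H)$ be feasible with $\vol(W)\leq\vol(W^\star)$. Since $K=r$, the matrix $W$ has full column rank, so $H=A_0\Ht$ and $A_0\in\mathcal A$. The matrix $A_0$ preserves $\cE$ and acts as the identity on $\R^r/\cE$. Hence $\det(A_0)^2=\det(X^TX|_\cE)\geq\exp(-\zeta)$. By compactness, the distance from $A_0$ to the permutation matrices tends to zero with $\delta$, uniformly in $(W,H)$. Lemmas~\ref{lem:local} and~\ref{lem:complete} conclude.

(ii) and (iii). Split $\cE\subset\R^r$ into $m$ orthogonal subspaces of dimensions $d_1,\dots,d_m\geq1$, where $r-1+m\leq K$. In the $l$th subspace, take the $d_l+1$ vertices of a regular simplex with center $0$ and edge length $\sqrt2$; its inradius is $(d_l(d_l+1))^{-1/2}$. Adding zero vectors, we obtain $u_1,\dots,u_K$ with $\sum_ju_j=0$ and $\sum_ju_ju_j^T=\Pi$. By the Cauchy--Schwarz inequality, their convex hull contains the ball of $\cE$ with radius $s^{-1/2}$, where $s=\sum_ld_l(d_l+1)$.

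Suppose that $p^2<r-1$ and that
\begin{equation}\label{eq:t}
1/p^2-1/r=t^2/s\qquad\text{for some }t\in(0,1).
\end{equation}
Let $B$ have columns $e/r+tu_j$. Then $\conv(B)$ contains $\{x\in\Delta^r\mid\|x\|\leq1/p\}$. Let the columns of $\Ht$ be the vertices of $\Delta^r\cap\conv(B)$. This matrix satisfies the $p$-SSC, hence the SSC, and $W=\Wt B$ is a feasible dictionary. We have $BB^T=t^2\Pi+KJ/r^2$ and $\det(W^TW+\delta I)=\delta^{K-r}\det(GBB^T+\delta I)$. By the formula in Lemma~\ref{lem:complete},
\[
\vol(W)-\vol(W^\star)\to2(r-1)\log t<0\qquad\text{as }\delta\to0 .
\]
If $\Wt e=(r/F)e$, then $w_\delta=\Wt e/r$ and $W^\star(W^\star)^T-WW^T=(1-t^2)\Wt\Pi(\Wt)^T$. This matrix is positive semidefinite and nonzero, so $\vol(W)<\vol(W^\star)$ for all $\delta>0$. In both situations, Lemma~\ref{lem:complete} shows that no dictionary containing $\Wt$ is optimal.

For (ii), take $(d_1,d_2)=(1,r-2)$. Then $s<r(r-1)$, so~\eqref{eq:t} holds for $p^2$ slightly below $r-1$. For (iii), take all $d_l=1$. Then $s=2r-2$, and~\eqref{eq:t} holds for $p^2>2r(r-1)/(3r-2)$, which is the stated bound. \hfill$\square$

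Note that $W=\Wt B$ is nonnegative when the columns of $\Wt$ are close to $e/F$. The constraint $W\geq0$ therefore does not remove these counterexamples.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

We use a small absolute constant $\kappa>0$, fixed at the end of Step~2. We will take $c_0\leq\kappa^4$, so that $n^{-1/2}\leq\kappa^2$. The constants in $O(\cdot)$ never depend on $n$, $k$, $m$ or the system. In Steps~1 and~2, they do not depend on $\kappa$ either.

\smallskip
\emph{Step 1: the deviation from the equality case.}
Appending zero coordinates to the vectors $h(S)$, to the elements of $\cN$ and to the columns of $X$ changes neither $\mu$ nor $\Lambda(X)$. After doing so if necessary, we have a polar decomposition $X=UT$, where $T=(X^TX)^{1/2}$, $U^TU=\Pi$, and the columns of $U$ lie in $\cN^\perp$. In particular, $Ue=0$ and $\|U\|=1$, so each row and each column of $U$ has at most one entry larger than $3/4$.

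Call $i$ \emph{matched} if column $i$ has such an entry. We append $n$ more zero coordinates and reorder the rows so that $U_{ii}>3/4$ if $i$ is matched, and row $i$ of $U$ is zero if $i\leq n$ is unmatched. Let $Q\in\R^{m\times n}$ consist of the first $n$ coordinate vectors, let $\omega(t)=t-1-\psi(t)$, and set
\[
Z=U-Q\Pi,\qquad\epsilon_i=\|Ze_i\|^2\leq4,\qquad\Omega=\sum_{l=1}^{n-1}\omega(t_l),\qquad\cD=\|Z\|_\fro^2+\Omega .
\]
We have $\omega(0)>0$, $\omega(1)=0$ and $\omega'(t)=(9t-1)(t-1)/(1+9t^2)$. Hence $\omega\geq0$ and
\begin{equation}\label{eq:omega}
\min\big((t-1)^2,|t-1|\big)=O(\omega(t))\qquad\text{for }t\geq0 .
\end{equation}

Let $M=\Pi/9+T^2$ and $\alpha=\sqrt{9/10}$. Determinants and functions of $M$ are taken on $\cE$, and the latter are extended by zero on $e$. Thus $\frac95\Lambda(X)=\logdet(\alpha^2M)$. Define
\[
R=XM^{-1/2},\qquad f_i=\frac{\Pi e_i}{\|\Pi e_i\|},\qquad\hat f_i=\frac{M^{-1/2}f_i}{\|M^{-1/2}f_i\|},\qquad v_i=R\hat f_i,\qquad R_i=R(I-\hat f_i\hat f_i^T).
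\]
Then $\|R\|\leq1$ and $\sum_if_if_i^T=\frac n{n-1}\Pi$. Writing $v_{ji}$ for the $j$th entry of $v_i$, the squared row norms of $R_i$ are
\begin{equation}\label{eq:pi}
\pi_{ji}:=\|R_i^Te_j\|^2=\|R^Te_j\|^2-v_{ji}^2\in[0,1].
\end{equation}
The functions $(1/9+t^2)^{-1/2}$ and $t(1/9+t^2)^{-1/2}$ are bounded, Lipschitz, and equal to $\alpha$ at $t=1$. By~\eqref{eq:omega}, $\|M^{-1/2}-\alpha\Pi\|_\fro^2$ and $\|TM^{-1/2}-\alpha\Pi\|_\fro^2$ are $O(\Omega)$. As $\|\hat f_i-f_i\|\leq2\|\alpha^{-1}M^{-1/2}f_i-f_i\|$, we also have $\sum_i\|\hat f_i-f_i\|^2=O(\Omega)$. It follows that
\begin{equation}\label{eq:close}
\|R-\alpha Q\Pi\|_\fro^2=O(\cD),\qquad\sum_i\|v_i-\alpha Qf_i\|^2=O(\cD),\qquad\sum_i\pi_{ii}=O(\cD).
\end{equation}
For the last bound, write $R^Te_i=\alpha\Pi e_i+(R-\alpha Q\Pi)^Te_i$ and use $\|(I-\hat f_i\hat f_i^T)f_i\|\leq\|f_i-\hat f_i\|$.

Let $b_i=1$ if $2\epsilon_i+\pi_{ii}>1/4$, and $b_i=0$ otherwise. Then $\sum_ib_i=O(\cD)$. If $i$ is unmatched, then $|Z_{ii}|=1-1/n$, so $b_i=1$.

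\smallskip
\emph{Step 2: the weights.}
We construct a matrix $Y$ close to $U$, with entries at most $1-1/n$, whose inner product with $X$ is large. Let $a=U^TQe/n=Z^TQe/n$. Then $e^Ta=0$ and $\|a\|\leq\kappa^2\min(1,\sqrt\cD)$. Expanding $\|Q\Pi e_i+Ze_i\|^2=1-1/n$ gives
\begin{equation}\label{eq:diagU}
U_{ii}=1-1/n+a_i-\epsilon_i/2 .
\end{equation}
Let $\theta_i=U_{ii}$ if $i$ is matched, and $\theta_i=1-1/n$ otherwise, so that $\theta_i\in[3/4,1]$. Define $y\in\R^n$ by the linear system
\begin{equation}\label{eq:y}
\theta_iy_i-(Uy)_i/n=\kappa\epsilon_i-\kappa^2b_i-a_i,\qquad i=1,\dots,n .
\end{equation}
The map $y\mapsto Q^TUy/n$ has norm at most $n^{-1/2}$ for both the Euclidean and the maximum norm. So~\eqref{eq:y} has a unique solution, and
\[
\|y\|=O(\kappa\sqrt\cD),\qquad\|y\|_\infty=O(\kappa).
\]
Set $Y=U(I+\diag(y))\Pi$, that is, $Y_{ji}=U_{ji}(1+y_i)-(Uy)_j/n$. Its columns lie in $\cN^\perp$, $Ye=0$, and $\|Y-Q\Pi\|_\fro^2=O(\cD)$. By~\eqref{eq:diagU} and~\eqref{eq:y},
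\begin{equation}\label{eq:diagY}
Y_{ii}=1-1/n-(1/2-\kappa)\epsilon_i-\kappa^2b_i\quad\text{if $i$ is matched},\qquad Y_{ii}=0\quad\text{otherwise}.
\end{equation}
The entries $Y_{ji}$ with $j\neq i$ are at most $3/4+O(\kappa)$, and all entries are at least $-1-O(\kappa)$. For small $\kappa$, the matrices $D_i=\diag\big((1-1/n)e-Ye_i\big)$ therefore satisfy
\begin{equation}\label{eq:D}
\kappa^2\big(I-(1-b_i)e_ie_i^T\big)\preceq D_i\preceq3I .
\end{equation}

Next, we bound $e^Ty$ from below. The vector $s=Q^TUy/n-a$ satisfies $\|s\|=O(\kappa^2\sqrt\cD)$ and $e^Ts=a^Ty=O(\kappa^2\cD)$. Since $|1/\theta_i-\frac n{n-1}|\leq2|Z_{ii}|$, the Cauchy--Schwarz inequality gives $\sum_is_i/\theta_i=O(\kappa^2\cD)$. By~\eqref{eq:y},
\[
e^Ty=\sum_i\frac{\kappa\epsilon_i-\kappa^2b_i+s_i}{\theta_i}\geq\kappa\|Z\|_\fro^2-O(\kappa^2\cD).
\]
Moreover,
\[
\langle Y,X\rangle=\tr(T)+\sum_iy_iT_{ii}=n-1+\Lambda(X)+\Omega+(1-1/n)\,e^Ty+\langle\diag(y),T-\Pi\rangle .
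\]
Split $T-\Pi$ spectrally according to whether $t_l\leq2$ or $t_l>2$. By~\eqref{eq:omega}, the first part has Frobenius norm $O(\sqrt\Omega)$ and the second has nuclear norm $O(\Omega)$. The last inner product is thus $O(\|y\|\sqrt\Omega+\|y\|_\infty\Omega)=O(\kappa\sqrt{\cD\Omega})$, and its absolute value is at most $\Omega/2+O(\kappa^2\cD)$. Hence $\langle Y,X\rangle\geq n-1+\Lambda(X)+\kappa\cD/2-O(\kappa^2\cD)$. We now fix $\kappa$ so small that~\eqref{eq:D} holds and
\begin{equation}\label{eq:gain}
\langle Y,X\rangle\geq n-1+\Lambda(X)+\kappa\cD/4 .
\end{equation}

\smallskip
\emph{Step 3: fixing one element of $S$.}
Let $h^{(i)}$ be the average of $h(S)$ over the sets containing $i$. The average of $e_S$ over these sets is $\frac{n-k}{n-1}e_i+\frac{k-1}{n-1}e$. So, modulo $\cN$, the vector $h^{(i)}-\frac{n-k}{n-1}Xe_i$ does not depend on $i$. Since the columns of $Y$ lie in $\cN^\perp$ and sum to zero, $\sum_i\langle Ye_i,h^{(i)}\rangle=\frac{n-k}{n-1}\langle Y,X\rangle$. Together with $\sum_ie^Th^{(i)}=nk\mu$, this gives
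\begin{equation}\label{eq:rec}
k(n-1)\mu=\frac{n-k}{n-1}\langle Y,X\rangle+\sum_ie^TD_ih^{(i)} .
\end{equation}
Let $X_i$ be the restriction of $P_iD_iX$ to $\cE_i$, where $P_i$ is the orthogonal projector onto $(D_i\cN)^\perp$. We identify $\cE_i$ with the hyperplane $e^\perp$ of $\R^{n-1}$ and set $X_ie=0$. Suppose that $k\geq2$. The vectors $D_ih(S\cup\{i\})\geq0$, for $|S|=k-1$ and $i\notin S$, form an $(n-1,k-1)$-system with subspace $D_i\cN$ and matrix $X_i$. Its mass $\mu_i$ satisfies $e^TD_ih^{(i)}=(k-1)\mu_i$.

\smallskip
\emph{Step 4: the change in $\Lambda$.}
We claim that, for an absolute constant $C_0$,
\begin{equation}\label{eq:loss}
\sum_i\Lambda(X_i)\geq\frac{n(n-2)}{n-1}\Lambda(X)-C_0\cD .
\end{equation}
Let $\Sigma_i=D_i^2-I$. The map $x\mapsto u=M^{1/2}x$ sends $\cE_i$ onto $\cE\cap\hat f_i^\perp$. It satisfies $Xx=R_iu\in\cN^\perp$ and $\|u\|^2=\|x\|^2/9+\|Xx\|^2$. Since $\|X_ix\|=\min_{z\in\cN}\|D_i(Xx+z)\|$, we get
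\[
\|x\|^2/9+\|X_ix\|^2=\min_{z\in\cN}\phi(u,z),\qquad\phi(u,z)=\|u\|^2+\|z\|^2+\xi^T\Sigma_i\xi,\qquad\xi=R_iu+z .
\]
We first show that $\phi$ is uniformly positive definite. We have $\|\xi\|^2\leq\|u\|^2+\|z\|^2$. As $Ue_i\in\cN^\perp$, the projection of $Qe_i$ onto $\cN$ has squared norm at most $\|Qe_i-Ue_i\|^2\leq2\epsilon_i+2/n$. If $b_i=0$, the Cauchy--Schwarz inequality therefore gives
\[
\xi_i^2\leq(\pi_{ii}+2\epsilon_i+2/n)(\|u\|^2+\|z\|^2)\leq\tfrac12(\|u\|^2+\|z\|^2).
\]
By~\eqref{eq:D}, $\xi^T\Sigma_i\xi\geq-(1-\kappa^4)\|\xi\|^2-\kappa^4(1-b_i)\xi_i^2$. For both values of $b_i$, we conclude that
\begin{equation}\label{eq:coercive}
\phi(u,z)\geq\tfrac12\kappa^4(\|u\|^2+\|z\|^2).
\end{equation}

Let the columns of $N_0$ be an orthonormal basis of $\cN$. Minimizing over $z$ gives $\min_z\phi(u,z)=u^T(I+B_i)u$, where
\[
B_i=R_i^T\Sigma_iR_i-R_i^T\Sigma_iN_0\,(N_0^TD_i^2N_0)^{-1}N_0^T\Sigma_iR_i ;
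\]
the second term is absent if $\cN=\{0\}$. The matrix $B_i$ vanishes on $e$ and on $\hat f_i$, so
\begin{equation}\label{eq:split}
\tfrac95\Lambda(X_i)=\logdet(\alpha^2M|_{\cE_i})+\logdet(I+B_i).
\end{equation}
By~\eqref{eq:cramer} and Jensen's inequality, the first term is at least $\logdet(\alpha^2M)-f_i^T\log(\alpha^2M)f_i$. Its sum over $i$ is therefore at least $(n-\frac n{n-1})\logdet(\alpha^2M)=\frac95\cdot\frac{n(n-2)}{n-1}\Lambda(X)$.

For the second term, let $\gamma_{ji}=Y_{ji}+1/n=O(1)$, so that the diagonal entries of $\Sigma_i$ are $-2\gamma_{ji}+\gamma_{ji}^2$. By~\eqref{eq:coercive}, the eigenvalues of $N_0^TD_i^2N_0$ and of $I+B_i$ are at least $\kappa^4/2$. Hence $\|B_i\|_\fro^2$ and $\tr(R_i^T\Sigma_iR_i-B_i)$ are both $O(\|\Sigma_iR_i\|_\fro^2)=O(\sum_j\gamma_{ji}^2\pi_{ji})$. Applying $\log(1+t)\geq t-t^2/(1+t)$ to the eigenvalues of $B_i$, we obtain
\begin{equation}\label{eq:second}
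\logdet(I+B_i)\geq-2\sum_j\gamma_{ji}\pi_{ji}-O\Big(\sum_j\gamma_{ji}^2\pi_{ji}\Big).
\end{equation}
Write $\gamma_{ji}=\gamma^0_{ji}+Z'_{ji}$, where $Z'=Y-Q\Pi$. Then $\gamma^0_{ji}$ equals $1$ if $j=i$, $1/n$ if $j>n$, and $0$ otherwise. By~\eqref{eq:pi} and~\eqref{eq:close},
\[
0\leq\sum_{i,j}\gamma^0_{ji}\pi_{ji}\leq\sum_i\pi_{ii}+\sum_{j>n}\|R^Te_j\|^2=O(\cD).
\]
Since $\|Z'\|_\fro^2=O(\cD)$, this also gives $\sum_{i,j}\gamma_{ji}^2\pi_{ji}=O(\cD)$. The remaining term is linear in $Z'$, and it is controlled by the cancellation $Z'e=0$:
\[
\sum_{i,j}Z'_{ji}\pi_{ji}=-\sum_{i,j}Z'_{ji}v_{ji}^2=-\alpha^2\sum_{i,j}Z'_{ji}(Qf_i)_j^2+O(\cD)=-\alpha^2\,\frac{n-2}{n-1}\sum_iZ'_{ii}+O(\cD).
\]
The first equality uses~\eqref{eq:pi} and $Z'e=0$. The second uses $|v_{ji}^2-\alpha^2(Qf_i)_j^2|\leq2|v_{ji}-\alpha(Qf_i)_j|$, the bounds~\eqref{eq:close} and the Cauchy--Schwarz inequality. The third uses $Z'e=0$ again: for $j\leq n$, the number $(Qf_i)_j^2$ equals $\frac1{n(n-1)}$ if $i\neq j$, and exceeds this value by $\frac{n-2}{n-1}$ if $i=j$. Finally, \eqref{eq:diagY} gives $\sum_i|Z'_{ii}|\leq\sum_i(\epsilon_i+b_i)=O(\cD)$. Summing~\eqref{eq:second} over $i$ now gives $\sum_i\logdet(I+B_i)\geq-O(\cD)$, and~\eqref{eq:loss} follows from~\eqref{eq:split}.

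\smallskip
\emph{Step 5: the induction.}
Choose $c_0\leq\kappa^4$ so small that
\[
\frac{n-k}{n-1}\cdot\frac\kappa4-\frac{k-1}{n-2}\,C_0\geq\frac\kappa8\qquad\text{whenever }1\leq k\leq c_0n .
\]
We prove by induction on $k$ that
\begin{equation}\label{eq:stab}
k\eta\geq\kappa\cD/8 .
\end{equation}
For $k=1$, this follows from~\eqref{eq:rec}, \eqref{eq:gain} and $e^TD_ih^{(i)}\geq0$. Let $k\geq2$. Since $k-1\leq c_0(n-1)$, the induction hypothesis gives $\mu_i\geq1+\Lambda(X_i)/(n-2)$. By~\eqref{eq:rec}, \eqref{eq:gain} and~\eqref{eq:loss},
\begin{align*}
k(n-1)\mu&\geq\frac{n-k}{n-1}\Big(n-1+\Lambda(X)+\frac{\kappa\cD}4\Big)+(k-1)\Big(n+\frac n{n-1}\Lambda(X)-\frac{C_0\cD}{n-2}\Big)\\
&\geq k(n-1)+k\Lambda(X)+\kappa\cD/8,
\end{align*}
where we used $(n-k)+n(k-1)=k(n-1)$. This proves~\eqref{eq:stab}, and in particular $\eta\geq0$.

If $k\eta\leq c_1$ with $c_1$ small, then $\cD$ is small, and~\eqref{eq:omega} gives $\|T-\Pi\|_\fro^2=O(\Omega)$. Hence $\|X-Q\Pi\|_\fro\leq\|T-\Pi\|_\fro+\|Z\|_\fro=O(\sqrt{k\eta})$. For small $c_1$, this quantity is at most $\sqrt{k\eta/c_1}$ and less than $1/2$. The first $n$ rows of $X$ are then nonzero, so none of them is an appended coordinate. Thus $Q$ defines a selection matrix in the original space. \hfill$\square$

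\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

We reorder the columns of $W$ so that $Q$ consists of the first $r$ coordinate vectors, and we split $z\in\R^K$ as $(z',z'')\in\R^r\times\R^{K-r}$. Let $\epsilon=\|X-Q\Pi\|_\fro$, and note that $3\epsilon\leq1/r$. The $q_i$ form a basis of $\R^r$, so we may define $A$ by $Aq_i=h(q_i)$. Then $WA=\Wt$, and $E=A-Q$ satisfies $e^TE=0$. Let $\tau=-\sum_iE_{ii}$, which is also the sum of the entries $A_{ji}$ with $j\neq i$. Since $\sum_iq_i=e$,
\begin{equation}\label{eq:tau}
\tau=(r-1)\sum_ih(q_i)_i+\sum_i\|h(q_i)''\|_1\geq0 .
\end{equation}
We show that $\tau$ is small, that it controls $E$, and finally that it is zero.

\smallskip
\emph{Step 1: $\tau\leq1/(4L^2)$.}
We have $q_i=e/r-\Pi e_i/(r-1)$. Using~\eqref{eq:h} and $Xe=0$,
\[
\sum_i\langle Xe_i,h(q_i)\rangle=\sum_i\langle Xe_i,A_0q_i\rangle=-\frac{\|X\|_\fro^2}{r-1}\leq-1+2\epsilon .
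\]
On the other hand,
\[
\sum_i\langle Q\Pi e_i,h(q_i)\rangle=\sum_ih(q_i)_i-1+\frac1r\sum_i\|h(q_i)''\|_1\geq-1+\frac\tau r .
\]
The two left-hand sides differ by at most $\sqrt r\,\epsilon$. Hence $\tau\leq3r^{3/2}\epsilon\leq1/(4L^2)$.

\smallskip
\emph{Step 2: $\sum_{j,i}|E_{ji}|\leq L\tau$.}
Let $z\in\ker W$. Then $e^Tz=0$ and $X^Tz=0$, so $z'=\Pi z'-(e^Tz'')e/r$ with $\|\Pi z'\|\leq\epsilon\|z\|$. This gives $\|z\|\leq\epsilon\|z\|+2\|z''\|_1$, hence $\|z\|\leq3\|z''\|_1$, and
\begin{equation}\label{eq:ker}
z_i\leq\big(\|z''\|_1-e^Tz''\big)/r\qquad\text{for }i\leq r .
\end{equation}
Every $x\in\Delta^r$ equals $\sum_l(1-(r-1)x_l)q_l$, so~\eqref{eq:tau} gives $\|(Ax)''\|_1\leq r\tau$. In particular, the absolute values of the entries in the last $K-r$ rows of $A$ sum to at most $r^2\tau$.

Now take $x=q_i+v$ as in~\eqref{eq:disc}, and $z=h(x)-Ax\in\ker W$. Since $h(x)\geq0$, the negative part of $z''$ has $\ell_1$ norm at most $r\tau$. By~\eqref{eq:ker}, $z_i\leq2\tau$, so $(Ax)_i\geq-2\tau$. As $(Aq_i)_i\leq\tau$, we obtain $(Av)_i\geq-3\tau$ for all $v\in\cE_i$ with $\|v\|\leq\rho$. The projection of row $i$ of $A$ onto $\cE_i$ therefore has norm at most $3\tau/\rho$. The off-diagonal entries of this row sum to $(r-1)h(q_i)_i\in[0,\tau]$, so their absolute values sum to at most $\tau+3\sqrt r\,\tau/\rho$. Using $e^TE=0$ to bound the diagonal entries, and $1/\rho\geq r$,
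\[
\sum_{j,i}|E_{ji}|\leq2\big(r^2+r+3r^{3/2}/\rho\big)\tau\leq L\tau .
\]

\smallskip
\emph{Step 3: $\tau=0$.}
Let $E'=Q^TE$. Then $\tr(E')=-\tau$ and $e^TE'e=-\sum_i\|h(q_i)''\|_1\geq-\tau$. Consequently,
\[
-\tr(\Gamma E')=\tau+\frac{e^TE'e}{r+\delta F}+\delta\tr\big((G+\delta I)^{-1}E'\big)\geq\tau-\frac\tau2-\frac{\delta L\tau}{\sigma^2}\geq\frac\tau4 .
\]
By Lemma~\ref{lem:convex} and $0\preceq\Gamma\preceq I$,
\[
0\geq\tr\big(\Gamma(I-A^TA)\big)\geq-2\tr(\Gamma E')-\|E\|_\fro^2\geq\tau/2-L^2\tau^2\geq\tau/4 .
\]
Thus $\tau=0$. Step~2 gives $A=Q$, and so $WQ=\Wt$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{saha}
S.~Saha, G.~Barbarino, and N.~Gillis, ``Identifiability of nonnegative Tucker decompositions---Part I: Theory,'' preprint, 2025.

\bibitem{bgs}
G.~Barbarino, N.~Gillis, and S.~Saha, ``Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition,'' arXiv:2511.04291, 2025.

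\bibitem{huang}
K.~Huang, N.~D. Sidiropoulos, and A.~Swami, ``Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition,'' \emph{IEEE Trans. Signal Process.}, vol.~62, no.~1, pp. 211--224, 2014.

\bibitem{lin}
C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A.~Ambikapathi, ``Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case,'' \emph{IEEE Trans. Geosci. Remote Sens.}, vol.~53, no.~10, pp. 5530--5546, 2015.

\bibitem{lga}
V.~Leplat, N.~Gillis, and A.~M.~S. Ang, ``Blind audio source separation with minimum-volume beta-divergence NMF,'' \emph{IEEE Trans. Signal Process.}, vol.~68, pp. 3400--3410, 2020; arXiv:1907.02404.

\bibitem{fu18}
X.~Fu, K.~Huang, and N.~D. Sidiropoulos, ``On identifiability of nonnegative matrix factorization,'' \emph{IEEE Signal Process. Lett.}, vol.~25, no.~3, pp. 328--332, 2018.

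\bibitem{fu15}
X.~Fu, W.-K. Ma, K.~Huang, and N.~D. Sidiropoulos, ``Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~9, pp. 2306--2320, 2015.

\bibitem{tatli}
G.~Tatli and A.~T. Erdogan, ``Polytopic matrix factorization: Determinant maximization based criterion and identifiability,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021; arXiv:2202.09638.

\bibitem{maxvol}
O.~Vu~Thanh and N.~Gillis, ``Maximum-volume nonnegative matrix factorization,'' arXiv:2602.04795, 2026.

\bibitem{son}
A.~Ang, W.~Bin~Hamed, and H.~De~Sterck, ``Sum-of-norms regularized nonnegative matrix factorization,'' arXiv:2407.00706, 2024.

\bibitem{hegu}
Y.~He and R.~Gu, ``Automatic model-order selection for nonnegative matrix factorization via column $\ell_{2,0}$ regularization,'' arXiv:2607.24193, 2026.

\bibitem{tan}
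V.~Y.~F. Tan and C.~F\'evotte, ``Automatic relevance determination in nonnegative matrix factorization with the $\beta$-divergence,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~35, no.~7, pp. 1592--1605, 2013.

\bibitem{vaidya}
P.~M. Vaidya, ``A new algorithm for minimizing convex functions over convex sets,'' \emph{Math. Program.}, vol.~73, pp. 291--341, 1996.

\bibitem{filliman}
P.~Filliman, ``The extreme projections of the regular simplex,'' \emph{Trans. Amer. Math. Soc.}, vol.~317, no.~2, pp. 611--629, 1990.

\bibitem{ball}
K.~M. Ball and M.~Prodromou, ``A sharp combinatorial version of Vaaler's theorem,'' \emph{Bull. Lond. Math. Soc.}, vol.~41, no.~5, pp. 853--858, 2009.

\bibitem{ivanov}
G.~Ivanov, ``Tight frames and related geometric problems,'' arXiv:1804.10055, 2018.

\end{thebibliography}

\end{document}
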